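# Decomposition Selection in Stochastic Additive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits whose actions have $D$ coordinates and whose mean reward is a sum of $m$ functions of disjoint groups of at most $k$ coordinates. This model is standard in high-dimensional Bayesian optimization, where its regret guarantees assume that the groups are known. With unknown groups, existing general methods pay a factor of order $D^{k/2}$ or lose the optimal rate in the horizon $T$. We show that neither loss is necessary. For adversarial contexts, we reduce the problem to full-information regression. With $W$ values per coordinate and $M$ candidate reward models, this gives regret $\widetilde{\mathcal O}(\sqrt{mW^kT\log M})$. Without contexts, the same construction gives $\widetilde{\mathcal O}(m\sqrt{W^kT})$, and $\widetilde{\mathcal O}(mT^{(\beta+k)/(2\beta+k)})$ for Hölder or Matérn components of smoothness $\beta$. For fixed $k$, these rates match, up to logarithms, lower bounds that hold when the groups are known. No minimum interaction strength is assumed. We also prove that one of the two losses is unavoidable if groups may overlap.

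## 1. Introduction

In many bandit problems an action is a long list of settings, such as the hyperparameters of a training run or the elements of a web page. Without further structure, regret grows exponentially with the length of the list. The *additive model* (Kandasamy et al., 2015) avoids this by assuming that the coordinates fall into small groups whose contributions add up. Given the groups, the regret is exponential only in the group size (Kandasamy et al., 2015; Rolland et al., 2018; Mutný & Krause, 2018).

The groups are rarely given. In practice they are fitted during the run, by marginal likelihood or by sampling (Kandasamy et al., 2015; Gardner et al., 2017; Wang et al., 2017), and the guarantees then cease to apply. We call this problem *decomposition selection*. To our knowledge, it has remained open whether an agent that does not know the groups can match the regret of one that does.

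General model selection tools do not answer the question. Running a master over one bandit algorithm per decomposition costs a power of the number of decompositions. Placing all $\binom Dk$ groups in one linear model costs a factor $\binom Dk^{1/2}$. Exploring uniformly and then committing avoids both costs, but its regret grows as $T^{2/3}$ or faster.

Our starting point is an idea of Moradipari et al. (2022), who move model selection from the bandit problem into a regression problem. Every model runs its own learner on all the data, the predictions are aggregated at a cost logarithmic in the number of models, and a single exploration rule acts on the aggregate. Their rule for feature selection is SquareCB (Foster & Rakhlin, 2020). It pays for the number of actions, which here is exponential in $D$. What is needed is a rule that exploits additivity without knowing the groups, given a prediction that may not be additive over any small groups.

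We build such a rule from a nested sequence of product sets. Each step joins coordinates that visibly interact and discards settings that are visibly poor. An interaction too weak to be seen at the current precision is also too weak to cause a wrong discard. A prediction error can damage only a number of groups proportional to its squared size. We obtain three results.

1. With adversarial contexts, any online regression method yields a bandit algorithm that pays for $mW^k$ actions in place of $W^D$ (Theorem 3.1). The groups may even change with the context.
2. Without contexts, we attain the minimax rates of the known-decomposition problem for finite, Hölder and Matérn components, up to logarithms and factors depending on $k$ and the smoothness. The dimension $D$ enters only through $\log D$ (Theorem 4.1, Corollary 4.2 and Theorem 5.1).
3. With overlapping groups, regret of order $\min\{T^{2/3},\sqrt{(D/k)^kT}\}$ is unavoidable (Theorem 5.2).

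## 2. Problem Formulation

We define the model and its two settings, and then present the regression oracle and the refinement step from which the algorithms are built. The proofs for this section are in Appendix A.

### 2.1. Stochastic Additive Bandits

The action set is $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_D$. For $U\subseteq[D]$, we write $\mathcal A_U$ and $a_U$ for the restrictions to $U$. In round $t\in[T]$, where $T\ge2$, the agent sees a context $x_t$, plays $a_t\in\mathcal A$, and observes only
$$y_t=f(x_t,a_t)+\eta_t .$$
The mean reward $f$ takes values in $[0,1]$. Given the past, $x_t$ and $a_t$, the noise $\eta_t$ is zero-mean and 1-sub-Gaussian. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\Big(\max_a f(x_t,a)-f(x_t,a_t)\Big).$$
The sets $\mathcal A_i$ are finite, but may be arbitrarily large. In the continuous examples below, we replace $[0,1]$ by a grid that changes the maximum by at most $1/T$.

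To treat discrete and continuous coordinates together, we split each $\mathcal A_i$ into known *cells*. Each cell carries a known linear space of functions that contains the constants and has dimension at most $\Lambda$. Let $V_i$ be the direct sum of these spaces, and suppose $\dim V_i\le W$. Let $V_U=\bigotimes_{i\in U}V_i$.

**Assumption 2.1.** For each context $x$, there are at most $m$ disjoint *groups* $S\subseteq[D]$, each of size at most $k$, such that $f(x,a)=\sum_S f_S(a_S)$. Each $f_S$ is within $\zeta$ of $V_S$ in the supremum norm.

The agent knows $k$, but not the groups or the functions $f_S$. The groups need not cover $[D]$. The main examples are the following.

- *Finite alphabets.* If $|\mathcal A_i|\le W$, take singleton cells. Then $\Lambda=1$ and $\zeta=0$.
- *Smoothness $\beta$.* Let $f_S$ lie in the unit ball of the $\beta$-Hölder space, or of the Matérn-$\beta$ RKHS, on $[0,1]^S$. With $n$ equal intervals as cells, we can take $\Lambda=\mathcal O(1)$, $W=\Lambda n$ and $\zeta=\mathcal O(n^{-\beta})$.
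- *Squared exponential kernel.* For $f_S$ in the unit ball of this RKHS, one cell suffices, with $\Lambda=W=\mathcal O(\log T)$ and $\zeta=1/T$.

In the last two examples, constants depend on $k$ and on the smoothness or kernel parameters. Throughout, we use
$$K=(\Lambda^2W)^k,\qquad \bar\zeta=256k^3\Lambda^k\zeta,\qquad \epsilon_l=\frac{2^{-l}}{32k^2}.$$
The *gap* of a group is $\Delta_S(a)=\max f_S-f_S(a_S)$. Since the groups are disjoint, $\Delta_S\le1$, and the regret of an action is $\sum_S\Delta_S(a)$.

### 2.2. Contextual and Optimization Settings

In the *contextual setting*, an adaptive adversary chooses the contexts. The agent has $M$ experts, which may be learning algorithms. After seeing the history and $x_t$, expert $i$ outputs a function $\hat f^i_t:\mathcal A\to[0,1]$.

**Assumption 2.2.** For a known $Q\ge1$ and an unknown expert $i_*$, under every rule for choosing actions,
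$$\mathbb E\sum_{t=1}^T\big(\hat f^{i_*}_t(a_t)-f(x_t,a_t)\big)^2\le Q .$$

Typically there is one least-squares expert per decomposition. Nothing is assumed about the other experts.

In the *optimization setting*, there are no contexts or experts, and we write $f(a)$. This is the setting of additive Bayesian optimization with a fixed unknown objective.

### 2.3. Regression Oracle

As in Moradipari et al. (2022), all experts receive every observation and are aggregated under square loss. We use the weighted average
$$\hat f_t=\sum_{i=1}^M w_{t,i}\hat f^i_t,\qquad w_{t,i}\propto\exp\Big(-\frac14\sum_{s<t}\big(y_s-\hat f^i_s(a_s)\big)^2\Big). \tag{1}$$
The following is a version of the standard guarantee for exponential weights.

**Lemma 2.3.** Under Assumption 2.2, $\ \mathbb E\sum_t(\hat f_t(a_t)-f(x_t,a_t))^2\le\mathcal E:=9\log M+3Q$.

### 2.4. Refinement Step

Fix a context and omit it from the notation. A *frame* is a partition of $[D]$ into *blocks* of size at most $k$, with a nonempty *active set* $A_B\subseteq\mathcal A_B$ for each block $B$. For a union $U$ of blocks, let $A_U=\prod_{B\subseteq U}A_B$. The actions in $A_{[D]}$ are called active. A *candidate* is a nonempty union of blocks with at most $k$ coordinates. The initial frame $\sigma_0$ has singleton blocks, and all actions are active in it.

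Each active set is represented by a small set of *nodes*. These form a barycentric spanner (Awerbuch & Kleinberg, 2008) within each product of cells.

**Lemma 2.4.** For each block $B$, there are a set $N_B\subseteq A_B$ with $1\le|N_B|\le W^{|B|}$ and a linear map $I_B$ that extends functions on $N_B$ to functions on $A_B$. This map reproduces every function in $V_B$, and has operator norm at most $\Lambda^{|B|}$ for the supremum norm.

Let $N_U=\prod_{B\subseteq U}N_B$ and $I_U=\bigotimes_{B\subseteq U}I_B$. The *design* of the frame is the uniform distribution on $N_{[D]}$. For a union $U$ of blocks, let $E_U$ average a function over $a_U\in N_U$, and define
$$\nabla_U=\mathrm{id}-E_U,\qquad \mu_U=E_{[D]\setminus U}.$$
Thus $\mu_Uf$ is the mean reward as a function of $a_U$, when the other blocks are drawn from the design. These operators commute. The norm $\|\cdot\|$ is the supremum over active arguments.

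> **Algorithm 1: Refine**
>
> **Input:** a frame, a precision $\epsilon$, and a table $\hat\mu_U:N_U\to\mathbb R$ for each candidate $U$.
>
> 1. Set $h_U=I_U\hat\mu_U$ for each candidate $U$.
> 2. Link distinct blocks $B,B'$ if $\|\nabla_B\nabla_{B'}h_U\|>2\epsilon$ for some candidate $U\supseteq B\cup B'$.
> 3. For each connected component of this graph, including isolated blocks, let $C$ be the union of its blocks. If $|C|>k$, leave these blocks unchanged. Otherwise replace them by the block $C$, with active set
> $$\{a\in A_C:\ h_C(a)\ge\max h_C-8k|C|\epsilon\}.$$

Refine never enlarges the set of active actions. Call a block $B$ *$\epsilon$-accurate* if
$$\|\nabla_B(h_U-\mu_Uf)\|\le\epsilon\quad\text{for all candidates }U\supseteq B .$$
Call a group $S$ *intact* if it is a union of blocks and $A_S$ contains a maximizer of $f_S$. All groups are intact in $\sigma_0$.

**Lemma 2.5.** Suppose that $S$ is intact and all blocks inside $S$ are $\epsilon$-accurate. After Refine, $S$ is still intact, and $\Delta_S\le16k^2\epsilon$ on all active actions.

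The lemma requires nothing of the blocks outside $S$, so mistakes elsewhere do not spread to $S$. It also does not require that $S$ ever become a single block. At precision $\epsilon_l$, its conclusion is $\Delta_S\le2^{-l-1}$.

Accuracy can be checked on the nodes.

**Lemma 2.6.** Let $2^{-l}\ge\bar\zeta$. If $|\nabla_B(\hat\mu_U-\mu_Uf)|\le\epsilon_l/(2\Lambda^k)$ on $N_U$ for every candidate $U\supseteq B$, then $B$ is $\epsilon_l$-accurate.

## 3. Contextual Algorithm

Our first algorithm is *decomposition selection SquareCB* (DS-SCB). In each round it applies Refine repeatedly to the aggregated prediction, which uses no new samples. It then plays from the design of one of the resulting frames.

> **Algorithm 2: DS-SCB**
>
> **Input:** the experts and a number of levels $L$.
>
> For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and form $\hat f_t$ by (1).
> 2. Start from $\sigma_0$. For $l=0,\dots,L-1$, obtain $\sigma_{l+1}$ by applying Refine to $\sigma_l$, with precision $\epsilon_l$ and tables $\hat\mu_U=\mu_U\hat f_t$ computed in $\sigma_l$.
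> 3. Let $p_l$ be the design of $\sigma_l$. Play
> $$a_t\sim p:=\sum_{l=0}^L\frac{2^l}{2^{L+1}-1}\,p_l .$$
> 4. Give $(x_t,a_t,y_t)$ to all experts and update their weights.

Level $l$ is meant to contain gaps of at most $2^{-l}$, so step 3 is a form of inverse gap weighting (Abe & Long, 1999). All blocks use the same random level. If each coordinate instead explored independently with a small probability $\rho$, a joint change of $k$ coordinates would be tried with probability only $\rho^k$.

### 3.1. Regret Analysis of DS-SCB

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and set $L=\max\{0,\lceil\frac12\log_2\frac{mT}{k^5K\mathcal E}\rceil\}$. Then, with an absolute implied constant, DS-SCB satisfies
$$\mathbb E\,\mathcal R(T)=\mathcal O\Big(k^{5/2}\sqrt{mKT(Q+\log M)}\,\log(2mT)+m\bar\zeta T\Big).$$

***Proof sketch.*** There are two steps, both proved in Appendix B. Fix a round and let $g=\hat f_t-f(x_t,\cdot)$.

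**Step 1.** A small prediction error leaves most blocks accurate. The number of candidates does not enter the count.

**Lemma 3.2.** If $l<L$ and $2^{-l}\ge\bar\zeta$, then at most $2^{12}k^5K4^l\,\mathbb E_{p_l}g^2$ blocks of $\sigma_l$ fail to be $\epsilon_l$-accurate.

**Step 2.** A group whose first inaccurate block occurs at level $l$ has gap at most $2^{-l}$ at all later levels. This lets us charge regret to prediction error.

**Lemma 3.3.** For every prediction $\hat f_t$,
$$\mathbb E_{a\sim p}\sum_S\Delta_S(a)\le m(L+1)2^{-L}+m\bar\zeta+2^{13}k^5K2^L\,\mathbb E_pg^2 .$$

Summing over rounds and applying Lemma 2.3 gives the theorem. With one least-squares expert per decomposition, we obtain the following bound.

**Corollary 3.4.** Let $|\mathcal A_i|\le W$. Suppose each set $S$ of at most $k$ coordinates has a known feature map $\phi_S(x,a_S)\in\mathbb R^d$. Suppose $f=\sum_S\langle\theta_S,\phi_S\rangle$, summed over at most $m$ unknown disjoint groups, where $\|\theta_S\|_2,\|\phi_S\|_2\le1$. Then DS-SCB achieves
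$$\mathbb E\,\mathcal R(T)=\mathcal O\Big(k^{5/2}m\sqrt{W^kT\big(d\log^2T+k\log(D+1)\big)}\,\log(2mT)\Big).$$

### 3.2. Related Work (Contextual Setting)

In the setting of Corollary 3.4, the FS-SCB algorithm of Moradipari et al. (2022) is logarithmic in the number of decompositions, but carries a factor $\sqrt{|\mathcal A|}$, which can be $W^{D/2}$. We keep their architecture and replace its exploration rule. Corralling and regret balancing (Agarwal et al., 2017; Pacchiano et al., 2020) are polynomial in the number of decompositions. The sparse linear bandit algorithm of Abbasi-Yadkori et al. (2012), applied to all groups at once, has regret $\widetilde{\mathcal O}(d\sqrt{mD^kT})$.

Versions of SquareCB for large action sets (Foster et al., 2020; Zhu et al., 2022) pay for the dimension of a known linear space containing the reward function. Here that dimension is of order $D^k$ for fixed $k$ and $W$. Lemma 3.3 avoids it. In the terminology of Foster et al. (2021), the lemma bounds a decision-estimation coefficient against arbitrary reference functions. The count in Lemma 3.2 uses low-degree influences, a device from the analysis of Boolean functions (Khot et al., 2007).

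Theorem 3.1 is a statistical result. We do not claim that aggregating over all decompositions, or computing the tables in step 2, takes polynomial time.

## 4. Optimization Algorithm

DS-SCB applies without contexts, but least-squares experts then have $Q$ of order $mW^k$. The resulting bound loses a factor $W^{k/2}$ against the minimax rate, which changes the exponent of $T$ for smooth rewards. Our second algorithm, *decomposition selection by elimination* (DS-Elim), removes this loss. It passes through the frames once and fills the tables with sample means. Every observation still updates every candidate.

> **Algorithm 3: DS-Elim**
>
> **Input:** a confidence parameter $\delta\in(0,1)$. Set $\iota=\log(3T(DW)^k/\delta)$.
>
> For $l=0,1,\dots$, until $T$ rounds have been played:
>
> 1. Play $T_l=\lceil128K\iota/\epsilon_l^2\rceil$ independent actions from the design of $\sigma_l$.
> 2. For each candidate $U$ and $b\in N_U$, let $\hat\mu_U(b)$ be the average reward over the rounds of this phase with $a_{t,U}=b$, or $0$ if there are none.
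> 3. Obtain $\sigma_{l+1}$ by applying Refine with precision $\epsilon_l$.

DS-Elim does not need to know $m$ or $\zeta$. For fixed $k$ and $\Lambda$, it runs in time polynomial in $D$, $T$ and $\max_i|\mathcal A_i|$.

### 4.1. Regret Analysis of DS-Elim

**Theorem 4.1.** Under Assumption 2.1, with probability at least $1-\delta$, DS-Elim satisfies
$$\mathcal R(T)\le1300\,k^2m\sqrt{KT\iota}+m\bar\zeta T .$$

**Corollary 4.2.** With probability at least $1-\delta$, the regret in the examples of Section 2.1 is as follows.

| Components | Regret |
|---|---|
| Alphabets of size $W$ | $\mathcal O\big(k^{5/2}m\sqrt{W^kT\log(DWT/\delta)}\big)$ |
| Hölder or Matérn, smoothness $\beta$ | $\mathcal O\big(m\,T^{\frac{\beta+k}{2\beta+k}}\log^{\frac{\beta}{2\beta+k}}(DT/\delta)\big)$ |
| Squared exponential kernel | $\mathcal O\big(m\sqrt{T\log(DT/\delta)}\,\log^{3k/2}T\big)$ |

The constant in the first row is absolute. In the other rows it depends only on $k$ and on the smoothness or kernel parameters.

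***Proof sketch.*** Appendix C gives the details.

**Step 1.** A union bound over the table entries costs only the factor $\iota$.

**Lemma 4.3.** With probability at least $1-\delta$, all blocks are $\epsilon_l$-accurate in every completed phase $l$ with $2^{-l}\ge\bar\zeta$.

**Step 2.** On this event, Lemma 2.5 bounds the regret of each round of phase $l$ by $m(2^{-l}+\bar\zeta)$. Since $T_l$ grows as $4^l$, the sum has the stated form.

### 4.2. Related Work (Optimization Setting)

The closest results treat two extreme cases. Tyagi & Gärtner (2013) consider a single unknown group ($m=1$) with Hölder exponent at most one. They obtain the $k$-dimensional rate with logarithmic dependence on $D$. Cai & Pu (2022) determine minimax rates for additive models with $k=1$, where there are no interactions to find. Corollary 4.2 covers all $m$, $k$ and $\beta$.

Ziomek & Bou-Ammar (2023) use random tree decompositions, and their bound contains a term for the mismatch with the true decomposition. Sparse methods that rely on a well-conditioned exploration distribution can be logarithmic in the number of features, but their worst-case bounds grow as $T^{2/3}$ or faster (Hao et al., 2020; Kassraie et al., 2023). Agarwal et al. (2024) also obtain a $T^{2/3}$ rate for the related problem of unknown network interference. Methods that recover the interactions exactly (Tyagi et al., 2016) require them to be sufficiently strong.

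Detecting interactions by mixed differences is familiar from linkage learning and differential grouping (Munetomo & Goldberg, 1999; Omidvar et al., 2014). Phased elimination (Auer & Ortner, 2010) and local polynomials for smooth bandits (Liu et al., 2021) are also established tools. The new ingredient is Lemma 2.5, which shows that detection and elimination can proceed at the same precision on a shrinking set of actions.

## 5. Lower Bounds

Both results use standard Gaussian noise and are proved in Appendix D. The first follows the standard arguments of Auer et al. (2002) and Scarlett et al. (2017). It shows that our rates for finite, Hölder and Matérn components are tight for fixed $k$, up to logarithms.

**Theorem 5.1.** Let $mk\le D$ and $W\ge2$. Even when the groups are known, every algorithm has worst-case expected regret at least:

1. $\frac18\min\{T,m\sqrt{W^kT}\}$ for alphabets of size $W$;
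2. $c_{\beta,k}\min\{T,mT^{(\beta+k)/(2\beta+k)}\}$ for Hölder or Matérn components, where $c_{\beta,k}>0$ depends only on $k$ and the function class;
3. $\frac18\min\{T,\sqrt{mW^kT\log M/(k\log W)}\}$ in the contextual setting with $M=W^{kmn}$ fixed experts, one of which is exact, whenever $n$ divides $T$.

The second result concerns overlapping groups, as in Rolland et al. (2018). It sets informative actions against cheap ones, in the manner of Hao et al. (2020).

**Theorem 5.2.** Let $k\ge2$, $n\ge4$, $D=kn$ and $\mathcal A=\{0,1\}^D$. For every algorithm there is an $f:\mathcal A\to[0,1]$, a sum of at most $D^2$ functions of at most $k$ coordinates each, for which
$$\mathbb E\,\mathcal R(T)\ge\frac18\min\Big\{\frac T{4k},\ \frac{T^{2/3}}{k^{1/3}},\ \sqrt{(D/k)^kT}\Big\}.$$

At $T=k^2n^{3k}$, the bound equals $\frac18(D/k)^{k/2}\sqrt T$. Thus overlapping groups admit no guarantee of the form $C_kD^{c}\sqrt T\,\mathrm{polylog}(T)$ with $c$ independent of $k$.

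## 6. Conclusions

For disjoint groups of a fixed size, not knowing the additive decomposition costs only logarithmic factors in regret. The groups need not be identified, and all candidate groups can be evaluated on the same data. For overlapping groups, this fails. Our algorithms take $k$ as input and enumerate up to $D^k$ candidates. We leave open whether the same regret can be achieved in time polynomial in $D$ with an exponent independent of $k$.

## A. Proofs of Section 2

### A.1. The Examples

For a Hölder function, Taylor's theorem gives a polynomial of bounded degree with error $\mathcal O(n^{-\beta})$ on each cube of side $1/n$.

The Matérn-$\beta$ RKHS in dimension $j\le k$ is norm-equivalent to the Sobolev space $H^s$ with $s=\beta+j/2$. By the Bramble–Hilbert lemma (Dupont & Scott, 1980) and Sobolev embedding, a function $u\in H^s$ is uniformly within $\mathcal O(n^{-(s-j/2)}\|u\|_{H^s})$ of a polynomial of degree less than $\lceil s\rceil$ on each such cube. In both cases we take the cell spaces to be the polynomials of degree less than $\Lambda=\lceil\beta+k/2\rceil$.

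The squared exponential kernel with length scale $\ell$ has tensor products of the features
$$\psi_j(a)=e^{-a^2/(2\ell^2)}\frac{(a/\ell)^j}{\sqrt{j!}},\qquad j\ge0,$$
as its feature map. The numbers $\psi_j(a)^2$ form a Poisson distribution with mean at most $\ell^{-2}$, so $\sum_{j\ge r}\psi_j(a)^2\le\ell^{-2r}/r!$. Let $V_i$ be spanned by $1,\psi_0,\dots,\psi_{r-1}$. By Cauchy–Schwarz, $\zeta\le\sqrt{k\ell^{-2r}/r!}$, which is at most $1/T$ for some $r=\mathcal O(\log T)$.

### A.2. Proof of Lemma 2.3

Let $e_{t,i}=\hat f^i_t(a_t)-f(x_t,a_t)\in[-1,1]$, and let
$$z_{t,i}=(y_t-\hat f^i_t(a_t))^2-\eta_t^2=e_{t,i}^2-2e_{t,i}\eta_t .$$
Write $\mathbb E_t$ for expectation given the past, $x_t$ and $a_t$. Sub-Gaussianity gives
$$\mathbb E_te^{-z_{t,i}/4}\le e^{-e_{t,i}^2/8}\le1-e_{t,i}^2/9 .$$
Using $\log u\le u-1$ and then convexity of the square,
$$\mathbb E_t\log\sum_iw_{t,i}e^{-z_{t,i}/4}\le-\frac19\sum_iw_{t,i}e_{t,i}^2\le-\frac19\big(\hat f_t(a_t)-f(x_t,a_t)\big)^2 .$$
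The weights satisfy $w_{t,i}\propto\exp(-\frac14\sum_{s<t}z_{s,i})$, so the logarithms telescope:
$$\sum_t\log\sum_iw_{t,i}e^{-z_{t,i}/4}=\log\Big(\frac1M\sum_ie^{-\sum_tz_{t,i}/4}\Big)\ge-\log M-\frac14\sum_tz_{t,i_*}.$$
Since $\mathbb E\sum_tz_{t,i_*}\le Q$, taking expectations gives the bound $9\log M+\frac94Q\le\mathcal E$. ∎

### A.3. Proof of Lemma 2.4

Consider a product of cells that meets $A_B$, and let $X$ be the intersection. The restrictions of $V_B$ to $X$ form a space of some dimension $r$, with $1\le r\le\Lambda^{|B|}$. Take a basis $v_1,\dots,v_r$, and choose $b_1,\dots,b_r\in X$ to maximize $|\det(v_i(b_j))|$. The maximum is positive.

By Cramer's rule, each $a\in X$ has coefficients $c_j(a)\in[-1,1]$ such that $v(a)=\sum_jc_j(a)v(b_j)$ for all $v\in V_B$. Moreover, $c_j(b_i)=\mathbf 1\{i=j\}$. Include $b_1,\dots,b_r$ in $N_B$, and set $(I_Bh)(a)=\sum_jc_j(a)h(b_j)$ on $X$. This map has the required properties. The dimensions $r$ sum to at most $\dim V_B\le W^{|B|}$. ∎

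### A.4. Proof of Lemma 2.5

If $U$ consists of the blocks $B_1,\dots,B_r$, then $\nabla_U=\sum_jE_{B_1}\cdots E_{B_{j-1}}\nabla_{B_j}$. Averaging does not increase the supremum norm, so for every $h$,
$$\|\nabla_Uh\|\le\sum_{B\subseteq U}\|\nabla_Bh\|,\qquad\|\nabla_Bh\|\le2\|h\|. \tag{2}$$

*No link leaves $S$.* Let $B\subseteq S$, and let $B'$ be a block outside $S$. The function $\nabla_Bf=\nabla_Bf_S$ depends only on $a_S$, so $\nabla_{B'}\nabla_Bf=0$. For each candidate $U\supseteq B\cup B'$, the accuracy of $B$ therefore gives
$$\|\nabla_{B'}\nabla_Bh_U\|=\|\nabla_{B'}\nabla_B(h_U-\mu_Uf)\|\le2\epsilon .$$
Hence every component that meets $S$ lies inside $S$. It has at most $k$ coordinates and becomes a block, so $S$ is a union of new blocks.

*Different components interact weakly.* All operators below refer to the old frame. Let $C\subseteq S$ be a component and let $R=S\setminus C$. The set $S$ is a candidate, and $\mu_Sf-f_S$ is constant. Old blocks $B\subseteq C$ and $B'\subseteq R$ are not linked, so
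$$\|\nabla_B\nabla_{B'}f_S\|\le\|\nabla_B\nabla_{B'}h_S\|+\|\nabla_{B'}\nabla_B(h_S-\mu_Sf)\|\le4\epsilon .$$
Applying (2) twice gives $\|\nabla_C\nabla_Rf_S\|\le4|C||R|\epsilon$. This also holds for empty $R$, when $\nabla_R=0$.

Next, $E_Rf_S-\mu_Cf$ is constant, so accuracy and (2) give $\|\nabla_C(E_Rf_S-h_C)\|\le|C|\epsilon$. Since $f_S=E_Rf_S+\nabla_Rf_S$ and $|R|\le k-1$,
$$\|\nabla_C(f_S-h_C)\|\le4k|C|\epsilon .$$
The function $E_C(f_S-h_C)$ does not depend on $a_C$. Thus, for $a,a'\in A_S$ that differ only on $C$,
$$\big|f_S(a)-f_S(a')-\big(h_C(a_C)-h_C(a'_C)\big)\big|\le8k|C|\epsilon. \tag{3}$$

*A maximizer survives.* Let $a^*\in A_S$ maximize $f_S$. Obtain $a'$ from $a^*$ by replacing its $C$-part with a maximizer of $h_C$. Since $f_S(a^*)\ge f_S(a')$, inequality (3) gives $h_C(a^*_C)\ge\max h_C-8k|C|\epsilon$. This holds for every component $C\subseteq S$, so $a^*$ remains active.

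*All survivors are nearly optimal.* Let $a\in A_S$ remain active. Change $a^*$ into $a$ one component at a time. All intermediate points lie in the old set $A_S$. By (3) and the definition of the new active set, changing $C$ lowers $f_S$ by at most
$$h_C(a^*_C)-h_C(a_C)+8k|C|\epsilon\le16k|C|\epsilon .$$
The sizes $|C|$ sum to at most $k$, so the total loss is at most $16k^2\epsilon$. ∎

### A.5. Proof of Lemma 2.6

Fix a candidate $U\supseteq B$. At most $k$ groups meet $U$, and the other groups contribute constants to $\mu_Uf$. Averaging a function in $V_S$ over the coordinates outside $U$ gives a function in $V_U$. Hence $\mu_Uf$ is within $k\zeta$ of $V_U$ on $A_U$. Since $I_U$ reproduces $V_U$ and has norm at most $\Lambda^k$,
$$\|I_U\mu_Uf-\mu_Uf\|\le(1+\Lambda^k)k\zeta\le2k\Lambda^k\zeta .$$
The map $I_B$ preserves constants and node values, so $\nabla_BI_U=I_U\nabla_B$. Therefore
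$$\|\nabla_B(h_U-\mu_Uf)\|\le\Lambda^k\max_{N_U}|\nabla_B(\hat\mu_U-\mu_Uf)|+4k\Lambda^k\zeta .$$
The first term is at most $\epsilon_l/2$ by hypothesis. The second equals $\bar\zeta/(64k^2)$, which is also at most $\epsilon_l/2$. ∎

## B. Proofs of Section 3

### B.1. Proof of Lemma 3.2

The blocks are independent under $p_l$, so the $E_B$ are commuting orthogonal projections in $L^2(p_l)$. For a set $J$ of blocks, let
$$g_J=\Big(\prod_{B\in J}\nabla_B\prod_{B\notin J}E_B\Big)g .$$
These functions are orthogonal and sum to $g$. Define $v_B=\sum_{J\ni B,\ |J|\le k}\mathbb E_{p_l}g_J^2$. Each $J$ is counted at most $k$ times, so
$$\sum_Bv_B\le k\,\mathbb E_{p_l}g^2. \tag{4}$$

For a candidate $U\supseteq B$, the function $\nabla_B(\hat\mu_U-\mu_Uf)=\nabla_B\mu_Ug$ is the sum of those $g_J$ for which $B\in J$ and all blocks of $J$ lie in $U$. Such sets have $|J|\le k$, so its mean square is at most $v_B$. Every point of $N_U$ has probability at least $W^{-k}$. Thus
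$$\max_{N_U}|\nabla_B\mu_Ug|^2\le W^kv_B$$
for all such $U$. By Lemma 2.6, an inaccurate block must have $v_B>\epsilon_l^2/(4K)$. By (4), the number of these blocks is at most
$$\frac{4kK}{\epsilon_l^2}\,\mathbb E_{p_l}g^2=2^{12}k^5K4^l\,\mathbb E_{p_l}g^2 .\qquad∎$$

### B.2. Proof of Lemma 3.3

For a group $S$, let $l_S$ be the first $j<L$ at which a block of $\sigma_j$ meeting $S$ is not $\epsilon_j$-accurate. Set $l_S=L$ if there is none. By Lemma 2.5 and induction, for every $j\le l_S$, the group is intact in $\sigma_j$ and has gap at most $2^{-j}$ there. The sets of active actions are nested, so every action active in $\sigma_l$ satisfies
$$\Delta_S(a)\le2^{-\min\{l,l_S\}} .$$

If $l_S=j<L$, the inaccurate block lies inside $S$, because $S$ is intact in $\sigma_j$. Distinct groups with $l_S=j$ therefore have distinct inaccurate blocks. We count these groups by Lemma 3.2 when $2^{-j}\ge\bar\zeta$, and use $2^{-j}<\bar\zeta$ otherwise. For every $a$ in the support of $p_l$, this gives
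$$\sum_S\Delta_S(a)\le m2^{-l}+m\bar\zeta+2^{12}k^5K\sum_{j<L}2^j\,\mathbb E_{p_j}g^2 .$$
Let $Z=2^{L+1}-1$. The last sum is at most $Z\,\mathbb E_pg^2\le2^{L+1}\mathbb E_pg^2$. The average of $2^{-l}$ under the weights $2^l/Z$ is $(L+1)/Z\le(L+1)2^{-L}$. ∎

### B.3. Proof of Theorem 3.1

Apply Lemma 3.3 in each round, conditionally on the past and $x_t$. With Lemma 2.3, this yields
$$\mathbb E\,\mathcal R(T)\le mT(L+1)2^{-L}+m\bar\zeta T+2^{13}k^5K2^L\mathcal E .$$
If $mT\le k^5K\mathcal E$, the theorem already follows from $\mathcal R(T)\le T$. Otherwise $2^L$ is within a factor two of $\sqrt{mT/(k^5K\mathcal E)}$, and $L+1=\mathcal O(\log(2mT))$. Substituting gives the claim. ∎

### B.4. Proof of Corollary 3.4

There are at most $M=(D+1)^{mk}$ decompositions. For each, run the Vovk–Azoury–Warmuth forecaster on the concatenated features, padded to dimension $md$. For features in $\mathbb R^n$ of norm at most $X$, its predictions satisfy, for every $\theta$,
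$$\sum_t(\hat y_t-y_t)^2-\sum_t(\langle\theta,\phi_t\rangle-y_t)^2\le\|\theta\|_2^2+n\Big(\max_ty_t^2\Big)\log\Big(1+\frac{TX^2}n\Big)$$
(Cesa-Bianchi & Lugosi, 2006, Theorem 11.8).

For the true decomposition, $n=md$ and $X^2,\|\theta\|_2^2\le m$. The expectation of the left side is $\mathbb E\sum_t(\hat y_t-f(x_t,a_t))^2$, and $\mathbb E\max_ty_t^2=\mathcal O(\log T)$. Let the expert report, for each action, the forecaster's prediction clipped to $[0,1]$. Clipping only reduces the error. Assumption 2.2 thus holds with $Q=\mathcal O(md\log^2T)$. Apply Theorem 3.1 with $K=W^k$ and $\zeta=0$. ∎

## C. Proofs of Section 4

### C.1. Proof of Lemma 4.3

Condition on the history before a completed phase $l$, and fix a candidate $U$ and $b\in N_U$. Let $\tau$ be the number of rounds of the phase with $a_{t,U}=b$. Let $Y$ be the sum of $y_t-\mu_Uf(b)$ over these rounds.

Given the past and $a_{t,U}=b$, the value $f(a_t)\in[0,1]$ has mean $\mu_Uf(b)$. By Hoeffding's lemma and the noise assumption, each summand is conditionally sub-Gaussian with variance proxy $5/4$. Hence, for all $\lambda$,
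$$\mathbb E\exp\big(\lambda Y-\tfrac58\lambda^2\tau\big)\le1 .$$
Set $\xi=\epsilon_l/(4\Lambda^k)\le1$ and $\tau_0=T_l/(2W^k)$. Markov's inequality with $\lambda=\pm4\xi/5$ gives
$$\mathbb P(|Y|>\xi\tau,\ \tau\ge\tau_0)\le2e^{-2\xi^2\tau_0/5}.$$
The count $\tau$ is binomial with mean at least $2\tau_0$, so $\mathbb P(\tau<\tau_0)\le e^{-T_l/(8W^k)}$. Together these give
$$\mathbb P\big(|\hat\mu_U(b)-\mu_Uf(b)|>\xi\big)\le3e^{-\xi^2T_l/(8W^k)}\le3e^{-\iota}.$$

There are at most $(DW)^k$ pairs $(U,b)$ per phase and at most $T$ phases. With probability at least $1-\delta$, all entries are therefore within the value of $\xi$ for their phase. Applying $\nabla_B$ at most doubles the error, so Lemma 2.6 applies. ∎

### C.2. Proofs of Theorem 4.1 and Corollary 4.2

On the event of Lemma 4.3, apply Lemma 2.5 inductively until the first level $l$ with $2^{-l}<\bar\zeta$. Later sets of active actions are contained in the one at that level. Every round of every phase $l$ thus has regret at most $m(2^{-l}+\bar\zeta)$.

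Let $c=2^{17}k^4K\iota$, so that $T_l=\lceil c4^l\rceil\le2c4^l$. A round $t$ in phase $l$ satisfies $t\le\sum_{j\le l}T_j\le3c4^l$, and hence $2^{-l}\le\sqrt{3c/t}$. Summing over $t$,
$$\mathcal R(T)\le2m\sqrt{3cT}+m\bar\zeta T\le1300\,k^2m\sqrt{KT\iota}+m\bar\zeta T .$$

The first and third rows of the corollary follow by substitution. For the second, with $n\le T$ cells the bound is
$$\mathcal O\big(m\sqrt{n^kT\log(DT/\delta)}+mn^{-\beta}T\big).$$
Take $n=\lceil(T/\log(3DT/\delta))^{1/(2\beta+k)}\rceil$. If $T<\log(3DT/\delta)$, the claim follows from $\mathcal R(T)\le T$. ∎

## D. Proofs of Section 5

We use one change-of-measure inequality. Suppose two mean rewards $f_0$ and $f_c$ differ by at most $\epsilon$, and only on a set of actions that the algorithm plays $\tau_c$ times. The laws of the interaction satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_c)\le\frac12\epsilon^2\,\mathbb E_0\tau_c$. Pinsker's and Jensen's inequalities then show that
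$$\operatorname{avg}_c\mathbb E_0\tau_c\le\nu\quad\Longrightarrow\quad\operatorname{avg}_c\mathbb E_c\tau_c\le\nu+\frac{T\epsilon}2\sqrt\nu. \tag{5}$$

### D.1. Proof of Theorem 5.1

Fix disjoint groups $S_1,\dots,S_m$ of size $k$. Let $b_1,\dots,b_q$, with $q\ge2$, be functions of $k$ coordinates with disjoint supports, values in $[0,1]$, and maximum $1$. Draw $c_1,\dots,c_m$ independently and uniformly from $[q]$, and set
$$f(a)=\epsilon\sum_{j=1}^mb_{c_j}(a_{S_j}),\qquad\epsilon\le\min\Big\{\frac1m,\frac12\sqrt{\frac qT}\Big\}.$$
Fix $j$ and condition on the other indices. Let $f_0$ omit the $j$-th term, and let $\tau_c$ count the rounds in which $b_c(a_{t,S_j})>0$. Inequality (5) with $\nu=T/q$ gives $\operatorname{avg}_c\mathbb E_c\tau_c\le3T/4$. Each of the other rounds has gap $\epsilon$ in group $j$. Summing over the groups, the Bayes regret is at least $m\epsilon T/4$.

For part 1, use the indicators of the $q=W^k$ settings and the largest permitted $\epsilon$.

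For part 2, let $n=\lceil T^{1/(2\beta+k)}\rceil$, and place a rescaled copy of a fixed $C^\infty$ bump in each of the $q=n^k$ cubes of side $1/n$. Its Hölder norm and its $H^{\beta+k/2}$ norm are $\mathcal O(n^\beta)$. Also $n^{-\beta}\le\sqrt{q/T}$. Thus $\epsilon=\min\{1/m,c'n^{-\beta}\}$ is permitted for a sufficiently small constant $c'>0$, and keeps each component in the unit ball.

For part 3, show each of $n$ contexts for $T/n$ consecutive rounds, with an independent instance of part 1 for each. There are $M=W^{kmn}$ possible reward functions, which we take as the experts. By independence, the lower bounds add up to $\frac18\min\{T,m\sqrt{nW^kT}\}$. Substitute $n=\log M/(km\log W)$. ∎

### D.2. Proof of Theorem 5.2

Arrange the coordinates in $k$ rows of length $n$, and let $s_r(a)$ be the number of ones in row $r$. Define the penalty
$$P(a)=\frac1{kn^2}\sum_{r=1}^k\binom{s_r(a)}2\in[0,\tfrac12],$$
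which is a sum of functions of two coordinates. For $c\in[n]^k$, let
$$f_0=\tfrac12-P,\qquad f_c(a)=f_0(a)+\epsilon\prod_{r=1}^ka_{r,c_r},\qquad\epsilon=\frac14\min\Big\{\frac1{4k},(kT)^{-1/3},\sqrt{\frac{n^k}T}\Big\}.$$
Say that $a$ *hits* $c$ if the product equals one. Under $f_c$, the regret of $a$ is $P(a)$ if it hits $c$, and $P(a)+\epsilon$ otherwise.

An action hits a fraction $\prod_r(s_r/n)$ of all $c$. Let $s=\max_rs_r$. If $s\le1$, this fraction is at most $n^{-k}$. If $s\ge2$, it is at most $(s/n)^2\le4kP(a)$, since $\binom s2\ge s^2/4$.

Modify the algorithm as follows. When its next action would bring the total penalty above $\epsilon T$, it switches permanently to the all-zero action. Let $\tau_c$ count the hits of $c$ by the modified algorithm. Under $f_c$, the regret of the original algorithm is at least $\epsilon(T-\tau_c)$, because either the two algorithms coincide or the original pays a penalty above $\epsilon T$.

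For the modified algorithm, the bound on the fraction of hits gives
$$\operatorname{avg}_c\mathbb E_0\tau_c\le\nu:=T(n^{-k}+4k\epsilon).$$
Since $n^k\ge16$, the choice of $\epsilon$ ensures $\nu\le5T/16$ and $\epsilon^2\nu\le1/8$. By (5),
$$\operatorname{avg}_c\mathbb E_c\tau_c\le\frac{5T}{16}+\frac T{2\sqrt8}\le\frac T2 .$$
Some $c$ therefore forces expected regret at least $\epsilon T/2$, which is the stated bound. ∎
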